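# Tight Mean-Field Bounds for Dependent Labels in Gaussian Noise: Simulated-Field Limits and Slowdown of the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden Markov random fields can be fitted by replacing the posterior with a product distribution and simulating the prior with the Gibbs sampler. We study this combination when the variational bound is tight, meaning that it reaches the true log-likelihood per site on large images. The true labels form a stationary ergodic lattice field, observed through Gaussian classes with unknown, distinct parameters. The fitted priors are translation invariant and come from a family of subexponential complexity. Global maximizers are tight when the family allows arbitrary potentials on slowly growing cliques. We first determine all possible local limits of the factorized distribution in a tight fit. They are exactly the posteriors given an auxiliary field that makes the labels independent, this field being itself a random posterior draw. We then prove that, unless the true labels are independent, the entropy relaxation time of the Gibbs sampler for the fitted prior diverges. With probability tending to one it exceeds $\varepsilon^{-a}$, for every $a<1/3$, where $\varepsilon$ is the deficit of the bound plus the complexity of the family, per site. For Potts labels with nonzero interaction, every tight fit has strictly suboptimal marginals in quadratic risk. At weak interaction they are worse than those of pixelwise classification.**

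***Index Terms*—Gibbs sampler, hidden Markov random fields, image segmentation, mean-field approximation, simulated field, variational expectation maximization (VEM).**

## I. Introduction

Hidden Markov random fields describe an image through unobserved labels that interact in space. Fitting them involves two intractable distributions: the prior law of the labels, and their posterior law given the data. Variational expectation maximization (VEM) replaces the posterior by a product distribution and maximizes a lower bound on the log-likelihood [1]. Forbes and Fort [2] handled the prior by simulation, and proved that the resulting Monte Carlo VEM (MCVEM) algorithm converges to the limit set of VEM. The same division of work was later used for deep Boltzmann machines [3].

Two concerns of [2] lie outside its convergence theorem. One is the accuracy of the approximation, and the other is the way its deterministic and simulated parts interact. In a fixed model, mean-field estimates can be inconsistent [4]. General guarantees for the bound apply when interactions are spread over many neighbors [5], [6], which is not the usual situation in imaging.

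The bound can, however, be improved without giving up the product distribution. One may enlarge the prior, so that the fitted model adapts to the approximation. We call a fit *tight* when its bound attains the true log-likelihood per site (Section II). Can the combined method become exact in this way while keeping its two attractions, namely factors that approximate the posterior marginals and a prior that is easy to simulate?

We show that both attractions are lost. We assume stationary ergodic labels, Gaussian classes with distinct parameters, and translation-invariant priors of subexponential complexity. No mixing condition is imposed on the true field. We introduce (Section III) a class of random approximations related to the Simulated Field algorithm of Celeux, Forbes and Peyrard [7]. We prove (Section IV) that every local limit of a tight fit belongs to this class, and that the whole class is attained when the cliques may grow. We also prove that, for dependent labels, the Gibbs sampler of the fitted prior must slow down, at a rate polynomial in the deficit of the bound plus the complexity of the family. Both results hold whichever algorithm produces the fit. For Potts labels (Section V), we deduce that the factors are overconfident and strictly suboptimal.

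The closest earlier work concerns denoising by lossy compression. Donoho [8] and Weissman and Ordentlich [9] showed that a good code, with distortion matched to the noise, reproduces the local statistics of a posterior sample; see [10] for an algorithm. Song, Özgür and Weissman [11] extended this to known invertible discrete channels and computed the exact loss for sequences satisfying a two-sided mixing condition. The link between variational bounds and rate–distortion theory is also well known [12].

The existence and consistency of tight fits (Proposition 1) are adaptations of these coding ideas. Our contributions are Theorems 1 and 2. A code returns one label configuration, which corresponds to a single element of our limit set. A variational method returns a probability vector at each site, and the coding results leave open whether these vectors can approach the posterior marginals. They also give no lower bound on the time needed to simulate the prior.

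## II. Markov Priors With Large Cliques and the VEM Criterion

Let $V=\{e_1,\dots,e_K\}$ be the canonical basis of $\mathbb R^K$, with $K\ge2$. Its convex hull $\Sigma$ is identified with the set of distributions on $V$. The true labels $Z^*=(Z_i^*)_{i\in\mathbb Z^d}$ form a stationary ergodic $V$-valued field. Given $Z^*$, the observations $Y_i$ are independent, and $Y_i$ is Gaussian with parameter $\theta_k^*=(\mu_k^*,\sigma_k^*)$ when $Z_i^*=e_k$. On any finite set of sites, $f_\theta(y|z)$ denotes the corresponding product density with parameter $\theta$, and $f=f_{\theta^*}$. We observe $Y_S$, where $S=\{1,\dots,n\}^d$ has $N=n^d$ sites. Its true density is $p^*$.

The prior is chosen in a family $\mathcal P_N$ of distributions on $V^S$. The main example is the family $\mathcal G_N(R)$ of Gibbs distributions

$$\pi(z)=W^{-1}\exp\Big(-\sum_{i\in S}\Phi\big(z_{i+\{0,\dots,R-1\}^d}\big)\Big), \tag{1}$$

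where $\Phi$ is any real clique potential and indices are taken modulo $n$. The Potts priors belong to $\mathcal G_N(2)$.

For a product distribution $q=\bigotimes_{i\in S}q_i$, the VEM criterion is

$$F(q,\pi,\theta)=\sum_{z}q(z)\ln\frac{\pi(z)f_\theta(Y_S|z)}{q(z)}. \tag{2}$$

It equals the log-likelihood of the model $(\pi,\theta)$ minus the Kullback–Leibler divergence from $q$ to the posterior of that model.

A *fit* is a sequence of measurable maps $Y_S\mapsto(\hat q,\hat\pi,\hat\theta)$, with $\hat q$ a product distribution and $\hat\pi\in\mathcal P_N$. The output of MCVEM with a fixed random seed is an example. The *deficit* of a fit is

$$\Delta_N=\frac1N\,\mathbb E\big[\ln p^*(Y_S)-F(\hat q,\hat\pi,\hat\theta)\big], \tag{3}$$

and the fit is *tight* if $\Delta_N\to0$. Since the names of the classes are arbitrary, we always permute them so that $\hat\theta$ is as close as possible to $\theta^*$.

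To describe a fit locally, let $i_N$ be an independent uniform site of $S$, and put $\hat q_i=e_1$ outside $S$. The *local law* $L_N$ is the law of
$$\big(Z^*_{i_N+j},\,Y_{i_N+j},\,\hat q_{i_N+j}\big)_{j\in\mathbb Z^d}.$$
The sequence $(L_N)$ is relatively compact for weak convergence in the product topology, and its limit points are stationary.

## III. Simulated Fields

For a distribution $v$ on the labels of a finite set of sites, define the Bayes update

$$(v\star y)(z)=\frac{v(z)f(y|z)}{\sum_{z'}v(z')f(y|z')}. \tag{4}$$

It is continuous in $(v,y)$. Because $f>0$, it is a bijection in $v$ for each $y$. The Simulated Field algorithm [7] uses factors of the form $u_i\star y_i$, where $u_i$ is the prior law of label $i$ given simulated neighboring labels. We need the following variant.

A *factorizing field* is a stationary $\Sigma$-valued field $U$ such that labels $Z_i$, drawn independently with laws $U_i$ given $U$, form a field with the law of $Z^*$. It is a lattice analogue of Wyner's common variable [13]; see [14] for the general theory of mixtures of product measures. Generate $Y$ from $Z$ with independent noise of density $f$. Given $(U,Y)$, the labels are then independent with laws $U_i\star Y_i$.

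The *simulated field* associated with $U$ is obtained as follows.

i) Draw the true labels and the image $(Z^*,Y)$.

ii) Draw $\tilde U$ from the conditional law of $U$ given $Y$, conditionally independently of $Z^*$.

iii) Return the factors
$$Q_i=\tilde U_i\star Y_i,\qquad i\in\mathbb Z^d. \tag{5}$$

Let $\mathcal L$ be the set of all laws of $(Z^*,Y,Q)$ obtained in this way.

The choice $U=Z$ is always allowed. It makes $Q$ the point mass at one posterior sample. For a nearest-neighbor Markov field there is a second natural choice. Select one of the two checkerboard sublattices by a fair coin. Set $U_i=Z_i$ on it, and elsewhere let $U_i$ be the law of $Z_i$ given its neighbors. On half of the sites, (5) is then the approximation of [7] with an exact posterior draw.

## IV. Limit Theorems for Tight Variational Fits

This section describes the results and the ideas behind them. Appendix I contains the assumptions, the formal statements and the proofs.

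Condition **A1** makes the classes identifiable. Condition **A2** prevents the prior from memorizing the image: all priors depend on the labels through a statistic with at most $e^{Nc_N}$ values, where $c_N\to0$. Condition **A3**, needed only for existence statements, lets the cliques grow. Under these conditions global maximizers of $F$ are tight, even with a penalty on the clique size that is $o(N)$ for each fixed size. Tight fits estimate $\theta^*$ and all local label frequencies consistently (Proposition 1).

The first main result (Theorem 1) states that the local limits of tight fits are exactly the elements of $\mathcal L$. Thus $\hat q$, although a deterministic function of the image, looks locally like the outcome of a simulation step.

The proof rests on an exact identity. Draw $\hat Z$ from $\hat q$. Let $\rho$ be the joint law of $(Y_S,\hat Z)$ and $\nu$ the law of $\hat Z$. Divide $S$ into tiles numbered $1,\dots,m$. Let $X_t=(Y_{<t},\hat Z_{>t})$ consist of the observations before tile $t$ and the labels after it. Then

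$$\begin{aligned}
\mathrm{KL}(\rho\,\|\,\nu\otimes f)={}&\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t|X_t,\hat Z_t)\,\|\,f(\cdot|\hat Z_t)\big)\\
&+\sum_t\mathbb E\,\mathrm{KL}\big(\hat q_t\,\|\,\mathrm{Law}(\hat Z_t|X_t,Y_t)\big).
\end{aligned} \tag{6}$$

The telescoping behind (6) is that of the Csiszár–Körner sum identity [15]. For a tight fit the left side is $o(N)$. The law of $\hat Z_t$ given $X_t$ then supplies the factorizing field.

The second main result (Theorem 2) concerns simulation of the prior. Let $P_t$ be the Gibbs sampler for $\pi$ in which every site is updated at rate one, so that $t$ counts sweeps. Its *entropy relaxation time* $\tau(\pi)$ is the smallest constant such that

$$\mathrm{KL}(\mu P_t\|\pi)\le e^{-t/\tau(\pi)}\,\mathrm{KL}(\mu\|\pi)\quad\text{for all }\mu\text{ and all }t\ge0. \tag{7}$$

This is the inverse modified logarithmic Sobolev constant [16]. For a weakly interacting Potts prior it is bounded in $N$ [17]. Theorem 2 shows that $\tau(\hat\pi)$ diverges for every tight fit of dependent labels, even when the true labels follow such a Potts model.

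The reason can be seen by erasing each label with a small probability $\delta$. For a tight fit, the conditional entropy of the erased labels is almost linear in $\delta$. By the area theorem for erasure channels [18], the prediction of a label then hardly depends on which other labels were erased. A short run of the sampler changes only a sparse random set of labels, so it nearly conserves these predictions. If the sampler relaxed quickly, the predictions would be almost constant, and this would force the true labels to be independent.

## V. Application to the Segmentation of Potts Images

Segmentation procedures such as MCVEM use $\hat q_i$ in place of the posterior marginal $p_i=\mathbb E[Z_i^*|Y]$. Define the actual quadratic risk and the risk that the fit itself reports by

$$r_N=\frac1N\sum_{i\in S}\mathbb E|\hat q_i-Z_i^*|^2,\qquad r_N'=\frac1N\sum_{i\in S}\mathbb E\big(1-|\hat q_i|^2\big). \tag{8}$$

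The Bayes risk is $r^*=\mathbb E|p_0-Z_0^*|^2=\mathbb E(1-|p_0|^2)$. We also consider the pixelwise rule $p_i^\circ=(1/K,\dots,1/K)\star Y_i$, which uses the true class parameters and ignores the neighbors.

By a *Potts field* we mean any stationary ergodic Gibbs measure for the nearest-neighbor energy $-\beta\sum_{i\sim j}z_i\cdot z_j$. Phase coexistence is allowed.

*Corollary 1:* Assume **A1** and **A2**, and let the fit be tight.

i) $r_N+r_N'\to2r^*$.

ii) If $Z^*$ is a Potts field with $\beta\ne0$, then $\liminf r_N>r^*$.

iii) There is $\beta_0>0$, depending only on $d$, $K$ and $\theta^*$, such that for Potts fields with $0<|\beta|\le\beta_0$,
$$\liminf r_N>\mathbb E|p_0^\circ-Z_0^*|^2 .$$

iv) If $K=2$ and $\sigma_1^*=\sigma_2^*$, then ii) and iii) also hold for the misclassification rates of the rules that select the largest coordinate of $\hat q_i$, $p_i$ and $p_i^\circ$.

By i), a tight fit understates the Bayes risk by exactly the amount by which it exceeds it. In iii), ignoring the neighbors costs $O(\beta^2)$, whereas making the bound tight costs at least a constant times $|\beta|$. The proof is in Appendix II.

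The loss comes from using $\hat q$ directly. The class parameters and local frequencies are consistent, so a second pass that applies Bayes' rule on a large window approaches the Bayes risk, as in [9] and [10].

## VI. Discussion and Future Work

A rich prior can remove the whole per-site deficit of the mean-field bound. It does so only by turning the factorized distribution into a simulated field, and for dependent labels this necessarily slows the Gibbs sampler of the prior. In particular, under **A1** and **A2**, no family of priors with bounded entropy relaxation time gives a tight bound for dependent labels.

The results are asymptotic and concern tight fits. They do not say that VEM iterations find such fits from an arbitrary starting point, and they do not contradict the good segmentations obtained in [2] with a small neighborhood. Theorem 2 is about the single-site Gibbs sampler and its worst initial distribution. It does not exclude fast nonlocal samplers.

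We do not know whether the exponent $1/3$ is optimal. It would also be useful to determine the factorizing field of smallest risk, which by Theorem 1 gives the best risk compatible with a tight bound.

## Appendix I: Limit Theorems

### A. Model Assumptions

**A1:** The field $Z^*$ is stationary and ergodic, and $w^*=\mathbb EZ_0^*$ has positive coordinates. The parameters $\theta_1^*,\dots,\theta_K^*$ are distinct points of a compact rectangle $\Theta_0\subset\mathbb R\times(0,\infty)$. Fits satisfy $\hat\theta\in\Theta_0^K$.

**A2:** Every $\pi\in\mathcal P_N$ is positive and invariant under translations modulo $n$, and $\mathcal P_N$ is closed under permutations of the classes. There is a map $T$ on $V^S$, with at most $e^{Nc_N}$ values, such that $\pi(z)$ is a function of $T(z)$ for every $\pi\in\mathcal P_N$. Here $(\ln N)/N\le c_N\to0$.

**A3:** For every $R$, the family $\mathcal P_N$ contains $\mathcal G_N(R)$ for all large $N$.

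Conditions **A2** and **A3** hold for $\mathcal G_N(R_N)$ if $R_N\to\infty$ and $K^{R_N^d}\ln N=o(N)$: take for $T$ the vector of pattern counts. Likewise, **A2** holds for translation-invariant pair potentials of range $R_N$ if $R_N^d\ln N=o(N)$.

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, all in nats. The letter $C$ denotes constants independent of $N$. All results remain valid along subsequences of $n$.

### B. The Gibbs Sampler and Standard Inequalities

Write $\tau=\tau(\pi)$. Let $\mathbb E_i$ and $\mathrm{Cov}_i$ denote expectation and covariance under $\pi$ given all labels except label $i$. Differentiating (7) at $t=0$ gives, for positive $g$,
$$\mathrm{Ent}_\pi(g)\le\tau\sum_i\mathbb E_\pi\mathrm{Cov}_i(g,\ln g).$$
Linearizing at $g=1$ shows that the spectral gap is at least $1/(2\tau)$. Hence the stationary sampler $(\xi_t)$ satisfies

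$$\mathbb E|g(\xi_t)-g(\xi_0)|^2\ge2\big(1-e^{-t/(2\tau)}\big)\,\mathbb E_\pi|g-\mathbb E_\pi g|^2. \tag{9}$$

If $g$ is 1-Lipschitz for the Hamming distance $d_H$, then $\mathrm{Cov}_i(e^{\lambda g},\lambda g)\le\frac12\lambda^2\mathbb E_ie^{\lambda g}$. Herbst's argument gives $\ln\mathbb E_\pi e^{\lambda(g-\mathbb E_\pi g)}\le\tau N\lambda^2/2$. By the duality of [19], every $\mu$ therefore has a coupling with $\pi$ such that

$$\mathbb E\,d_H\le\sqrt{2\tau N\,\mathrm{KL}(\mu\|\pi)}. \tag{10}$$

For a product measure $\pi$, Marton's inequality [20] gives the bound $\sqrt{N\,\mathrm{KL}(\mu\|\pi)/2}$.

Suppose that two random arrays of $N$ symbols from a fixed finite alphabet satisfy $\mathbb E\,d_H(X,X')\le xN$, with $x\le1/2$. Fano's inequality, applied at each site, gives

$$|H(X)-H(X')|\le CNx\ln(1/x). \tag{11}$$

Finally, we use the strong functional representation lemma of Li and El Gamal [21]. Let $X,X'$ take values in Polish spaces, with $I=I(X;X')<\infty$. There are a variable $\omega$ independent of $X$ and a map $g$ such that $(X,g(X,\omega))$ has the law of $(X,X')$, the variable $g(X,\omega)$ is discrete given $\omega$, and

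$$H\big(g(X,\omega)\,\big|\,\omega\big)\le I+\ln(I+1)+4. \tag{12}$$

### C. Statements

*Proposition 1:* Assume **A1** and **A2**.

i) For a tight fit, $\hat\theta\to\theta^*$ in probability. For every cube $\Lambda$, the average of the distributions $\bigotimes_{j\in\Lambda}\hat q_{i+j}$ over the translates $i+\Lambda\subset S$ converges in probability to the law of $Z^*_\Lambda$.

ii) Assume also **A3**. Let $\mathrm{pen}_N(\pi)\ge0$ be $o(N)$ uniformly on $\mathcal G_N(R)$, for each $R$. A fit that maximizes $F-\mathrm{pen}_N$ up to a deterministic $o(N)$ is tight.

*Theorem 1:* Assume **A1** and **A2**.

i) For a tight fit, every limit point of $(L_N)$ belongs to $\mathcal L$.

ii) If **A3** also holds, every element of $\mathcal L$ is the limit of $(L_N)$ for some tight fit.

*Theorem 2:* Assume **A1** and **A2**, and suppose that the variables $Z_i^*$ are not mutually independent. For a tight fit, put $\varepsilon_N=\max(\Delta_N,0)+c_N$. Then, for every $0<a<1/3$,
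$$\mathbb P\big(\tau(\hat\pi)>\varepsilon_N^{-a}\big)\longrightarrow1.$$

### D. Preliminary Bounds

At a single site,

$$|\ln f_\theta(y|z)-\ln f_{\theta'}(y|z)|\le C(1+y^2)|\theta-\theta'|. \tag{13}$$

Rounding $\hat\theta$ to a grid $\Theta_N\subset\Theta_0^K$ of mesh $1/N$ therefore changes $N\Delta_N$ by $O(1)$. We assume that this has been done. Note that $\ln|\Theta_N|\le CNc_N$.

Let $G=G_N$ be an event determined by $Y_S$, with $\inf_N\mathbb P(G_N)>0$. In Lemmas 1–4, all laws are conditional on $G$, while $\Delta_N$ and $\varepsilon_N$ keep their unconditional meaning. A nontrivial $G$ is needed only for Theorem 2.

Draw $\hat Z$ from $\hat q$. Let $\rho$ be the joint density of $(Y_S,\hat Z)$ and $\nu$ the law of $\hat Z$. Put
$$D_1=\mathbb E\ln\frac{\rho(Y_S,\hat Z)}{|\Theta_N|^{-1}\nu(\hat Z)f_{\hat\theta}(Y_S|\hat Z)},\qquad D_2=\mathbb E\ln\frac{\nu(\hat Z)}{\hat\pi(\hat Z)}.$$
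Then $D_1$ is the divergence of the law of $(\hat\theta,\hat Z,Y_S)$ from the following *reference law*: $\theta$ is uniform on $\Theta_N$, $Z\sim\nu$ is independent of $\theta$, and $Y\sim f_\theta(\cdot|Z)$.

*Lemma 1:* Every fit satisfies $\Delta_N\ge-Cc_N$. Moreover, $D_1\le CN\varepsilon_N$ and $D_2\le CN\varepsilon_N$.

*Proof:* Let $\Xi=\ln p^*(Y_S)-F(\hat q,\hat\pi,\hat\theta)$. On $G$ we have $\rho=p^*\hat q/\mathbb P(G)$, so

$$\mathbb E[\Xi\,|\,G]-\ln\mathbb P(G)+\ln|\Theta_N|=D_1+D_2. \tag{14}$$

We have $D_1\ge0$. By **A2**, $\hat\pi(z)\le1/|\{z':T(z')=T(z)\}|$, and these upper bounds sum to at most $e^{Nc_N}$. Jensen's inequality gives $D_2\ge-Nc_N$.

These facts hold for any event of positive probability determined by $Y_S$. For the sure event they give $\Delta_N\ge-Cc_N$. For $G^c$ they show that its contribution to $N\Delta_N$ is at least $-1-CNc_N$. Hence $\mathbb E[\Xi|G]\le CN\varepsilon_N$. The upper bounds now follow from (14) and the two lower bounds. ∎

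For a cube $\Lambda$, let $\hat w_\Lambda$ be the empirical distribution of the patterns $\hat Z_{i+\Lambda}$ with $i+\Lambda\subset S$.

*Lemma 2:* For a tight fit, $\hat\theta\to\theta^*$ and $\hat w_\Lambda\to\mathrm{Law}(Z_\Lambda^*)$ in probability. Moreover,
$$D:=\mathrm{KL}(\rho\,\|\,\nu\otimes f)=o(N).$$

*Proof:* By the chain rule, the mean divergence of $\mathrm{Law}(Y_S|\hat\theta,\hat Z)$ from $f_{\hat\theta}(\cdot|\hat Z)$ is at most $D_1$. A divergence from a product measure is at least the sum of the divergences on disjoint sets. The translates of $\Lambda$ split into $|\Lambda|$ families of disjoint sets. By convexity,
$$\mathbb E\,\mathrm{KL}\Big(\operatorname{avg}_i\mathrm{Law}(Y_{i+\Lambda}|\hat\theta,\hat Z)\ \Big\|\ \sum_z\hat w_\Lambda(z)f_{\hat\theta}(\cdot|z)\Big)\le C_\Lambda\varepsilon_N .$$

The field $Y$ is ergodic, so spatial averages of bounded local functions of $Y$ converge in $L^1$. This convergence survives conditioning on $G$ and taking conditional expectations. The first argument of the divergence thus converges weakly, in probability, to the true law of $Y_\Lambda$. By Pinsker's inequality, so does the second.

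Gaussian densities with distinct parameters are linearly independent [22]. For $|\Lambda|=1$, compactness and **A1** therefore force $\hat\theta$ to approach the set of permutations of $\theta^*$. By our labeling convention, $\hat\theta\to\theta^*$. For general $\Lambda$, the densities $f(\cdot|z)$, $z\in V^\Lambda$, are linearly independent, which identifies the limit of $\hat w_\Lambda$.

Finally, (13) and the Cauchy–Schwarz inequality give
$$D\le D_1+C\,\mathbb E\Big[|\hat\theta-\theta^*|\sum_{i\in S}(1+Y_i^2)\Big]=o(N).\qquad∎$$

Proposition 1 i) follows by taking the conditional expectation of $\hat w_\Lambda$ given $Y_S$.

### E. Proof of Theorem 1 i)

*Lemma 3:* Identity (6) holds for every ordered partition of $S$.

*Proof:* Let $\rho_t$ be the joint density of $(Y_{\le t},\hat Z_{>t})$. Then $\rho_0=\nu$, and $\rho_m$ is the density of $Y_S$. Writing $\rho$ also for conditional densities, Bayes' formula gives, almost surely,
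$$\frac{\rho_t}{\rho_{t-1}}=\frac{\rho(Y_t|X_t,\hat Z_t)}{\rho(\hat Z_t|X_t,Y_t)}.$$
Since $\rho=\rho_m\prod_t\hat q_t$, multiplying over $t$ yields
$$\frac{\rho(Y_S,\hat Z)}{\nu(\hat Z)f(Y_S|\hat Z)}=\prod_t\frac{\rho(Y_t|X_t,\hat Z_t)}{f(Y_t|\hat Z_t)}\cdot\frac{\hat q_t(\hat Z_t)}{\rho(\hat Z_t|X_t,Y_t)}.$$
Because $\hat q$ is a product, $\hat q_t$ is the law of $\hat Z_t$ given $(Y_S,\hat Z_{>t})$. Every factor is therefore a conditional likelihood ratio, and its logarithm has an integrable negative part. Taking logarithms and expectations proves (6). ∎

*Lemma 4:* For a tight fit, let $(Y,Q,Z)$ be a limit in law, along a subsequence, of $(Y,\hat q,\hat Z)$ seen from $i_N$. Define $U_i$ by $Q_i=U_i\star Y_i$. Then $U$ is a factorizing field, and $(U,Z,Y)$ has the joint law described in Section III.

*Proof:* Fix a cube $\Lambda$. Apply (6) to each of the $|\Lambda|$ shifted tilings by translates of $\Lambda$, truncating the tiles at the boundary of $S$. Every full translate $t\subset S$ occurs in exactly one of these tilings. Let $a_t$ and $b_t$ be its terms in the first and second sums of (6). By Lemma 2,
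$$\sum_t(a_t+b_t)\le|\Lambda|D=o(N).$$

Put $v_t=\mathrm{Law}(\hat Z_t|X_t)$. The mean divergence of $\mathrm{Law}(\hat Z_t,Y_t|X_t)$ from $v_t\otimes f$ equals $a_t$. Applying the chain rule with $Y_t$ first gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\hat Z_t|X_t,Y_t)\,\|\,v_t\star Y_t\big)\le a_t .$$
With Pinsker's inequality, we obtain three properties.

a) The law of $\hat Z_t$ given $v_t$ is $v_t$.

b) The law of $(v_t,\hat Z_t,Y_t)$ is within $\sqrt{a_t/2}$ of $\mathrm{Law}(v_t,\hat Z_t)\otimes f$ in total variation.

c) $\mathbb E\|\hat q_t-v_t\star Y_t\|_{\rm TV}\le\sqrt{a_t/2}+\sqrt{b_t/2}$.

Choose $t$ uniformly, so that the mean errors in b) and c) tend to zero. Along a further subsequence, $v_t$ converges in law to some $v$, jointly with the other variables. The three properties pass to the limit by continuity. Given $v$, the pair $(Z_\Lambda,Y_\Lambda)$ thus has law $v\otimes f$, and $\bigotimes_{i\in\Lambda}Q_i=v\star Y_\Lambda$.

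Inverting (4) gives $v=\bigotimes_{i\in\Lambda}U_i$. Hence, given $U_\Lambda$, the pairs $(Z_i,Y_i)$, $i\in\Lambda$, are independent with laws $U_i\otimes f$. Since $\Lambda$ is arbitrary, the same holds given all of $U$. The limit is stationary, and $Z$ has the law of $Z^*$ by Lemma 2. ∎

Now take $G$ to be the sure event. It remains to show that, in the limit, $Z^*$ and $Q$ are conditionally independent given $Y$.

Let $\chi$ be a function of finitely many labels, and put $\bar\chi(Y)=\mathbb E[\chi(Z^*)|Y]$. Since $\hat q$ is a function of the observations, stationarity gives
$$\mathbb E_{L_N}\big[(\chi(Z^*)-\bar\chi(Y))\,\zeta(Y,Q)\big]=0$$
for every bounded continuous $\zeta$. The law of $Y$ under $L_N$ does not depend on $N$. We can therefore approximate $\bar\chi$ in $L^1$ by bounded continuous functions, uniformly in $N$, and pass to the limit. This proves the conditional independence for any fit, tight or not. As $U$ is a function of $(Y,Q)$, Lemma 4 completes the proof. ∎

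### F. Proof of Theorem 1 ii) and Proposition 1 ii)

We first convert a construction on one block into a prior of the form (1). Let $F_\Lambda$ denote the criterion (2) on a set $\Lambda$.

*Lemma 5:* Let $\Lambda$ be a cube of side $\ell$. Let $q^\Lambda$ be a product distribution depending measurably on $Y_\Lambda$, let $\pi_\Lambda$ be a distribution on $V^\Lambda$, and put $J=\mathbb EF_\Lambda(q^\Lambda,\pi_\Lambda,\theta^*)$. Define $\hat q$ by applying $q^\Lambda$ on each full tile of a regular tiling of $S$, with uniform factors on the remaining sites. Then there are deterministic $\pi\in\mathcal G_N(4\ell)$ such that
$$\liminf_N N^{-1}\,\mathbb EF(\hat q,\pi,\theta^*)\ge\ell^{-d}(J-d\ln\ell-1).$$

*Proof:* We may replace $\pi_\Lambda$ by the marginal law of labels drawn from $q^\Lambda$, since this can only increase $J$. The part of $\mathbb EF$ that does not involve the prior is then $N\ell^{-d}(J+H(\pi_\Lambda))+o(N)$.

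Tile $\mathbb Z^d$ with an independent uniform offset $O$, and draw labels $\tilde Z$ from $q^\Lambda$ on every tile. The field $\tilde Z$ is stationary. Let $P$ be the set of sites $j$ that precede $0$ lexicographically and satisfy $|j|_\infty<2\ell$.

Take a cube of side $3\ell$. For $i$ in its central cube of side $\ell$, let $\tilde Z_{\prec i}$ denote the labels of the large cube that precede $i$. Then
$$H(\tilde Z_0|\tilde Z_P)\le H(\tilde Z_i|\tilde Z_{\prec i})=H(\tilde Z_i|\tilde Z_{\prec i},O)+I(\tilde Z_i;O|\tilde Z_{\prec i}).$$
The tile containing $i$ lies in the large cube, and the position of $i$ in that tile is uniform. By the chain rule, the first term on the right is at most $\ell^{-d}H(\pi_\Lambda)$. The second terms sum over $i$ to at most $H(O)=d\ln\ell$. Averaging over $i$ gives

$$H(\tilde Z_0|\tilde Z_P)\le\ell^{-d}\big(H(\pi_\Lambda)+d\ln\ell\big). \tag{15}$$

Let $\gamma(z_0|z_P)$ be the mixture of the conditional law of $\tilde Z_0$ given $\tilde Z_P$, with weight $\exp(-\ell^{-d})$, and the uniform law. Set
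$$\pi(z)=W^{-1}\prod_{i\in S}\gamma(z_i|z_{i+P}),$$
with indices modulo $n$. Then $\pi\in\mathcal G_N(4\ell)$.

To bound $W$, replace by one the $o(N)$ factors that wrap around the boundary, and sum over the labels in reverse lexicographic order. This gives $W\le K^{o(N)}$. Averaging over the sites of $S$ reproduces the uniform offset, up to $o(N)$ boundary terms. By (15),
$$\mathbb E\ln\pi(\hat Z)\ge-N\ell^{-d}\big(H(\pi_\Lambda)+d\ln\ell+1\big)-o(N).$$
Adding the two parts of $\mathbb EF$ proves the lemma. ∎

Let $U$ be a factorizing field and $B$ a cube of side $b$. Given $U_B=u$, the density of $Y_B$ is
$$m_u(y)=\prod_{i\in B}\sum_ku_i(e_k)f(y_i|e_k).$$
Also $I(Y_B;U_B)\le I(Y_B;Z_B)\le b^d\ln K$. Apply (12) to $(Y_B,U_B)$, and put $s_b=\ln(b^d\ln K+1)+4$.

For fixed $\omega$, let $P_\omega$ be the discrete law of $g(Y_B,\omega)$, and define
$$q^\omega=\bigotimes_{i\in B}\big(g(Y_B,\omega)_i\star Y_i\big),\qquad \pi_\omega=\sum_uP_\omega(u)\bigotimes_{i\in B}u_i .$$
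Keeping only the term $u=g(Y_B,\omega)$ of the mixture gives
$$F_B(q^\omega,\pi_\omega,\theta^*)\ge\ln P_\omega(u)+\ln m_u(Y_B).$$
Let $J_\omega$ be the expectation of the right side over $Y_B$. It is integrable in $\omega$, and by (12)
$$\mathbb EJ_\omega\ge-I(Y_B;U_B)-s_b-h(Y_B|U_B)=-h(Y_B)-s_b .$$
Let $\lambda_\omega$ be the law of $(Y_B,q^\omega)$. Its average over $\omega$ is the law $\lambda$ of $(Y_i,U_i\star Y_i)_{i\in B}$.

By the strong law of large numbers, there are values $\omega_1,\omega_2,\dots$ for which the averages of $J_{\omega_j}$ converge to $\mathbb EJ_\omega$ and the averages of $\lambda_{\omega_j}$ converge weakly to $\lambda$. Divide a cube of side $\ell=Mb$ into $M^d$ copies of $B$, and use $(q^{\omega_j},\pi_{\omega_j})$ on copy $j$. Apply Lemma 5 to the product of these blocks. For large $M$, the resulting fit satisfies

$$\limsup_N\Delta_N\le\frac{h(Y_B)}{b^d}-\bar h+\frac{s_b+1}{b^d}+\frac{d\ln\ell+1}{\ell^d}, \tag{16}$$

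where $\bar h=\lim h(Y_S)/N$. This limit exists by subadditivity, and it is finite because $h(Y_S)\ge h(Y_S|Z_S^*)$. The right side of (16) tends to zero as $b\to\infty$.

A fixed window around $i_N$ lies in a single copy of $B$ with probability $1-O(1/b)-o(1)$. Choosing $b$, then $M$, then $N$ large therefore brings the local law of $(Y,\hat q)$ arbitrarily close to the law of $(Y,U\star Y)$. A diagonal choice, together with $\Delta_N\ge-Cc_N$, gives a tight fit with this local limit. The conditional independence proved in Section E identifies the limit of $L_N$. This proves Theorem 1 ii).

A fit as in Proposition 1 ii) has a criterion at least that of the fit in (16) minus $o(N)$, for each fixed $b$ and $M$. Hence $\limsup\Delta_N\le0$, and Lemma 1 shows that it is tight. ∎

### G. Proof of Theorem 2

Put $\tau_N=\varepsilon_N^{-a}$ and $G=\{\tau(\hat\pi)\le\tau_N\}$. Suppose that $\mathbb P(G)$ stays bounded away from zero along a subsequence. Condition on $G$, and pass to a further subsequence with a limit as in Lemma 4.

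We have $\mathbb EU_0=w^*$. If $U_0$ were constant, the true labels would be independent. Write $H(u)$ for the entropy of a probability vector $u\in\Sigma$. Strict concavity gives

$$\kappa:=\mathbb E[H(U_0)]<H(w^*). \tag{17}$$

We shall contradict (17).

*Step 1: The entropy of erased labels is almost linear.* By compactness, there are a continuous, compactly supported density $f_\circ$ and $\delta_0\in(0,1/2]$ such that $\delta_0f_\circ\le f_\theta(\cdot|e_k)$ for all $\theta$ and $k$. Fix $\delta\in(0,\delta_0]$. Given $(Y_S,\hat Z)$, put each site $i$ in a set $A$, independently, with probability
$$\delta f_\circ(Y_i)\big/f_{\hat\theta}(Y_i|\hat Z_i).$$
Let $z^A$ be the configuration $z$ with the labels in $A$ replaced by an erasure symbol. In particular, $z^A$ determines $A$.

Apply the same marking rule under the reference law. The divergence between the two extended laws is still $D_1$. The extended reference density is
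$$|\Theta_N|^{-1}\nu(z)\prod_{i\in A}\delta f_\circ(y_i)\prod_{i\notin A}\big(f_\theta(y_i|z_i)-\delta f_\circ(y_i)\big).$$
Under it, $A$ is a Bernoulli($\delta$) subset independent of $Z$, and $Z$ is conditionally independent of $(\theta,Y)$ given $Z^A$. The chain rule therefore gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(A|\hat Z)\,\|\,\mathrm{Ber}(\delta)^{\otimes S}\big)\le D_1,\qquad I(\hat Z;Y_S|\hat Z^A)\le D_1. \tag{18}$$

Under the actual law, the pairs $(\hat Z_i,\mathbf 1_{i\in A})$ are independent given $Y_S$. Given also that $i\in A$, the label $\hat Z_i$ has law $u_i(z)\propto\hat q_i(z)/f_{\hat\theta}(Y_i|z)$. Hence
$$H(\hat Z|\hat Z^A,Y_S)=\mathbb E\sum_{i\in A}H(u_i)=N\delta\kappa_N,$$
where
$$\kappa_N=\frac1N\sum_{i\in S}\mathbb E\Big[H(u_i)\frac{f_\circ(Y_i)}{f_{\hat\theta}(Y_i|\hat Z_i)}\Big]$$
does not depend on $\delta$. The integrand is a bounded continuous function of $(\hat\theta,Y_i,\hat q_i,\hat Z_i)$. By Lemmas 2 and 4,
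$$\kappa_N\to\mathbb E\big[H(U_0)f_\circ(Y_0)/f(Y_0|Z_0)\big]=\kappa .$$
By (18) and Lemma 1,

$$\big|N^{-1}H(\hat Z|\hat Z^A)-\delta\kappa_N\big|\le C\varepsilon_N. \tag{19}$$

*Step 2: Transfer to a prior that relaxes quickly.* Let $\mathcal P'$ be the set of $\pi\in\mathcal P_N$ with $\tau(\pi)\le\tau_N$. For each value $t$ of the statistic in **A2**, choose $\pi_t\in\mathcal P'$ such that
$$\pi_t(z)\ge\tfrac12\sup_{\pi\in\mathcal P'}\pi(z)\quad\text{whenever }T(z)=t.$$
From now on write $T=T(\hat Z)$. Then $\hat\pi(\hat Z)\le2\pi_T(\hat Z)$, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\hat Z|T)\,\|\,\pi_T\big)\le D_2+\ln2+H(T)\le CN\varepsilon_N .$$

By (10) and Jensen's inequality, we can couple $\hat Z$ with a configuration $Z'$ whose law given $T$ is $\pi_T$, so that
$$\mathbb E\,d_H(\hat Z,Z')\le CN\sqrt{\tau_N\varepsilon_N}.$$
By (18) and Marton's inequality, we can couple $A$ with a Bernoulli($\delta$) set $A'$ independent of $\hat Z$, so that $\mathbb E|A\triangle A'|\le CN\sqrt{\varepsilon_N}$. Perform the two couplings independently given $\hat Z$. Then $A'$ is independent of $(T,Z')$.

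Define
$$\Psi(\delta)=N^{-1}H\big(Z'\,\big|\,Z'^{A'},T\big).$$
The law of $(T,Z')$ does not depend on $\delta$. We have $H(\hat Z|\hat Z^A)=H(\hat Z,A)-H(\hat Z^A)$, and likewise for the primed variables. Apply (11) to both terms, and use $H(T)\le Nc_N$ and (19). This gives

$$|\Psi(\delta)-\delta\kappa_N|\le\eta_N:=C\sqrt{\tau_N\varepsilon_N}\,\ln(1/\varepsilon_N),\qquad0\le\delta\le\delta_0. \tag{20}$$

Since $a<1/3$, we have $\tau_N\eta_N\to0$.

*Step 3: Predictions hardly depend on the erased set.* For a deterministic set $A\subset S$, put
$$m_i^A=\mathbb E\big[Z_i'\,\big|\,T,\ (Z'_j)_{j\notin A\cup\{i\}}\big].$$
Adding a site $i\notin A$ to $A$ increases $H(Z'_A|Z'_{S\setminus A},T)$ by $\mathbb E[H(m_i^A)]$. Differentiating the Bernoulli weights therefore gives
$$\Psi'(\delta)=\frac1N\sum_i\mathbb E\big[H(m_i^{A'})\big].$$
This derivative is nondecreasing in $\delta$, because further erasures increase conditional entropy. Thus, for $0<\delta<\delta_0$,
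$$\frac{\Psi(\delta)}\delta\le\Psi'(\delta)\le\frac{\Psi(\delta_0)-\Psi(\delta)}{\delta_0-\delta}.$$
Put $\delta_1=\delta_0/2$. By (20),

$$|\Psi'(\delta_1)-\kappa_N|+|\Psi'(\delta_1^2)-\kappa_N|\le C\eta_N. \tag{21}$$

Let $A'$ and $A''$ be independent Bernoulli($\delta_1$) sets, independent of $(T,Z')$. Their intersection is Bernoulli($\delta_1^2$), and the conditioning that defines $m_i^{A'\cap A''}$ refines the one that defines $m_i^{A'}$. Hence
$$\frac1N\sum_i\mathbb E\,\mathrm{KL}\big(m_i^{A'\cap A''}\,\|\,m_i^{A'}\big)=\Psi'(\delta_1)-\Psi'(\delta_1^2)\le C\eta_N,$$
and the same holds with $A'$ and $A''$ exchanged. Pinsker's inequality gives $N^{-1}\sum_i\mathbb E|m_i^{A'}-m_i^{A''}|^2\le C\eta_N$.

Put $g_i(T,Z')=\mathbb E[m_i^{A''}|T,Z']$. By Jensen's inequality,

$$\frac1N\sum_i\mathbb E\big|m_i^{A'}-g_i(T,Z')\big|^2\le C\eta_N. \tag{22}$$

*Step 4: The sampler nearly conserves the predictions.* Given $T$, run the Gibbs sampler $(\xi_t)$ of $\pi_T$ from $\xi_0=Z'$ until time $t_1=-\ln(1-\delta_1)$. The set $A'$ of updated sites is Bernoulli($\delta_1$).

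Given $T$ and the update times, both $\xi_0$ and $\xi_{t_1}$ have law $\pi_T$, because each update preserves $\pi_T$. So (22) applies at both times. The value of $m_i^{A'}$ is the same at the two times, since it depends only on labels outside $A'$. The triangle inequality gives
$$\frac1N\sum_i\mathbb E|g_i(T,\xi_{t_1})-g_i(T,\xi_0)|^2\le C\eta_N .$$
Applying (9) conditionally on $T$, we obtain

$$\frac1N\sum_i\mathbb E\big|g_i-\mathbb E[g_i|T]\big|^2\le C\tau_N\eta_N\to0. \tag{23}$$

By translation invariance of $\pi_T$,
$$\mathbb E[g_i|T]=\mathbb E[Z_i'|T]=\mathbb E\Big[N^{-1}\sum_jZ_j'\,\Big|\,T\Big].$$
This converges to $w^*$ in probability, by Lemma 2 and the coupling of Step 2. Together with (22) and (23), it follows that
$$\frac1N\sum_i\mathbb E|m_i^{A'}-w^*|^2\to0 .$$
Entropy is uniformly continuous on $\Sigma$, so $\Psi'(\delta_1)\to H(w^*)$. But (21) gives $\Psi'(\delta_1)\to\kappa$. This contradicts (17). ∎

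## Appendix II: Application to the Segmentation of Potts Images

We prove Corollary 1. It suffices to consider a subsequence along which $L_N$ converges. By Theorem 1, the limit is a simulated field.

*Proof of i):* In the limit, $\mathbb E[Q_0|Y]=p_0$, and $Q$ is conditionally independent of $Z^*$ given $Y$. With $v=\mathbb E|Q_0-p_0|^2$, we get
$$r_N\to r^*+v,\qquad r_N'\to r^*-v .$$

*Proof of ii):* The posterior law of the labels is the conditional mean of $\bigotimes_iQ_i$ given $Y$. If $v=0$, this posterior is almost surely a product measure. However, for neighboring sites $0$ and $j$, the law of $(Z_0^*,Z_j^*)$ given $Y$ and all other labels is proportional to

$$e^{\beta z_0\cdot z_j}\,\alpha_0(z_0)\,\alpha_j(z_j), \tag{24}$$

where $\alpha_0$ and $\alpha_j$ are positive probability vectors. For $\beta\ne0$ this is not a product. Hence $v>0$.

*Proof of iii):* The same mixture representation gives
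$$\operatorname{tr}\mathrm{Cov}(Z_0^*,Z_j^*|Y)=\mathbb E\big[(Q_0-p_0)\cdot(Q_j-p_j)\,\big|\,Y\big].$$
By the Cauchy–Schwarz inequality and stationarity,

$$v\ge\mathbb E\big|\operatorname{tr}\mathrm{Cov}(Z_0^*,Z_j^*|Y)\big|. \tag{25}$$

In (24) we have $\alpha_i=p_i^\circ+O(|\beta|)$ for $i=0,j$, uniformly in the observations and the other labels. Put $M_i=\mathrm{diag}(p_i^\circ)-p_i^\circ(p_i^\circ)^{\top}$. Expanding (24) in $\beta$ shows that its means are $p_i^\circ+O(|\beta|)$ and its cross-covariance is $\beta M_0M_j+O(\beta^2)$. The law of total covariance yields, uniformly in $Y$,
$$p_0=p_0^\circ+O(|\beta|),\qquad\mathrm{Cov}(Z_0^*,Z_j^*|Y)=\beta M_0M_j+O(\beta^2).$$

Both matrices $M_i$ are positive semidefinite with kernel spanned by $(1,\dots,1)$, so $\operatorname{tr}(M_0M_j)>0$. The density of $(Y_0,Y_j)$ is at least $\min_kf(y_0|e_k)\min_kf(y_j|e_k)$. Hence $\mathbb E\operatorname{tr}(M_0M_j)\ge c>0$, with $c$ independent of $\beta$. By (25),
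$$v\ge c|\beta|-C\beta^2 .$$
The excess risk of the pixelwise rule is $\mathbb E|p_0^\circ-p_0|^2\le C\beta^2$. This proves iii).

*Proof of iv):* Put $x=\ln\big(f(Y_0|e_1)/f(Y_0|e_2)\big)$, a nonconstant affine function of $Y_0$. The log-odds of $Q_0$ are $x+s$, where $s\in[-\infty,\infty]$ is the log-odds of $\tilde U_0$. The log-odds of $p_0$ are $x+\bar s$, where $\bar s$ is the log-odds of $Z_0^*$ given $(Y_i)_{i\ne0}$. The Potts conditional probabilities give $|\bar s|\le2d|\beta|$.

Given $\tilde U$ and $(Y_i)_{i\ne0}$, the variable $Y_0$ has density $\sum_k\tilde U_0(e_k)f(\cdot|e_k)$. Ties therefore have probability zero, and the error rate converges along the subsequence. Moreover, the conditional density of $x$ is bounded below on $[-2d|\beta|-1,\,2d|\beta|+1]$.

The decisions based on $Q_0$ and $p_0$ differ when $x$ lies between $-\bar s$ and $-s$. The conditional excess error is then $\tanh(|x+\bar s|/2)$. The limiting excess error is thus at least
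$$c\,\mathbb E\int_0^{\min(|s-\bar s|,1)}\tanh(t/2)\,dt\ \ge\ c'\,\mathbb E\min(|s-\bar s|,1)^2\ \ge\ c''v .$$
The constants are positive, and uniform for $|\beta|\le1$. With $v>0$, this proves the analogue of ii).

The pixelwise decision differs from the Bayes decision only if $|x|\le2d|\beta|$. This event has probability $O(|\beta|)$, and the conditional excess error on it is $O(|\beta|)$. The pixelwise excess error is therefore $O(\beta^2)$, and the analogue of iii) follows from $v\ge c|\beta|-C\beta^2$. ∎
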